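# Sample Size and the Entropy of Maximum Entropy Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy of a standardized sample mean never decreases with the sample size. In this paper, we ask whether the same is true of its maximum entropy (maxent) approximation, that is, of the largest entropy compatible with its first $2K$ moments. For the four-moment approximation on the real line, we prove that it is, for every population with a finite fourth moment and even for fractional sample sizes. For any order and dimension, monotonicity holds from some sample size on. In small samples and high dimension it can fail at every order $K\ge2$, and we determine how far. The maxent entropy powers of the sample sums are superadditive, and every finite positive superadditive sequence is attained, to any accuracy, by a smooth population of sufficiently high dimension. Hence, for $K\ge 2$, a sample of size $m>n$ has at least the maxent entropy of a sample of size $n$, for all populations in all dimensions, if and only if $n$ divides $m$. The small sample question for univariate approximations with six or more moments is left open.

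## 1 Introduction

The distribution of a sample mean is rarely available in closed form, but its moments are easy to compute. Let $Y_1,Y_2,\dots$ be an iid sample from a population in $\mathbb R^d$ with nonsingular covariance matrix $\Sigma$, and write

$$S_n=\sum_{i=1}^nY_i,\qquad X_n=(n\Sigma)^{-1/2}(S_n-ES_n).$$

For $d=1$, Wu and Wang (2006) approximate the density $f_n$ of $X_n$ by the density $f^*_{n,2K}$ of largest entropy among those sharing its first $2K$ moments. This density is the exponential of a polynomial. The choice $K=2$, which matches skewness and kurtosis, is the common one.

Let $\phi$ be the standard normal density and $D$ the Kullback-Leibler distance. The Pythagorean identity behind Theorem 3 of Wu and Wang gives

$$D(f_n\|\phi)=D(f_n\|f^*_{n,2K})+D(f^*_{n,2K}\|\phi).\tag{1}$$

The last term is the non-normality that the approximation reports. Artstein, Ball, Barthe and Naor (2004) prove that the left side of (1) is nonincreasing in $n$. It is natural to ask whether the reported non-normality behaves in the same way. Equivalently, *does each additional observation raise the entropy of the maxent approximation?*

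The theorem of Artstein et al. does not answer this question. It concerns $n$-fold convolutions, and $f^*_{n,2K}$ need not be one. Nor does the question reduce to the shrinking of the cumulants, since they shrink at different rates and the entropy depends on them jointly.

We find that the answer depends on the dimension. On the real line, the four-moment approximation is monotone from the first observation on. The proof rests on a sharp inequality among the cumulants of quartic exponential densities, and it also covers summands that are not identically distributed. For any order and dimension, each population with the required moments gives an eventually monotone sequence.

If the dimension is unrestricted and $K\ge2$, however, the classical entropy power inequality is the only constraint on any finite initial stretch of the sequence, up to arbitrarily small errors. For instance, the maxent entropy can fall at every step from sample size $n$ to sample size $2n-1$. One population does this for all $K\ge2$ at once, so matching more moments is no remedy.

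We know of no earlier study of this question. The closest result is in Kagan, Yu, Barron and Madiman (2014), who obtain monotonicity under convolution for another quantity determined by finitely many moments, the variance of a polynomial Pitman estimator. That quantity is defined by a Hilbert space projection, so the variance drop method of Artstein et al. and of Madiman and Barron (2007) applies to it. Harremoës (2005) compares maxent approximations of sums with the Edgeworth expansion. Bobkov and Marsiglietti (2019) study eventual monotonicity for Rényi entropies of the exact densities. A similar contrast between dimension one and high dimension occurs for volumes of Minkowski averages (Fradelizi, Madiman, Marsiglietti and Zvavitch, 2016).

Section 2 collects definitions and known facts. Section 3 gives the positive results, and Section 4 describes what can happen in high dimension. Examples follow in Section 5, and Section 6 concludes.

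## 2 Background

For a random vector $X$ in $\mathbb R^d$ with density $f$, write $W(X)=W(f)=-\int f\log f$. For any $X$ with $E|X|^{2K}<\infty$, define

$$W_{2K}(X)=\sup\{W(f): f\text{ has the same mixed moments as }X\text{ up to order }2K\},$$

where the supremum of the empty set is $-\infty$. The corresponding entropy powers are

$$N(X)=\frac{e^{2W(X)/d}}{2\pi e},\qquad N_{2K}(X)=\frac{e^{2W_{2K}(X)/d}}{2\pi e}.$$

An affine change of variables gives

$$W_{2K}(X_n)=\frac d2\log\frac{2\pi e\,N_{2K}(S_n)}{n}-\frac12\log\det\Sigma.\tag{2}$$

For nonsingular covariance we also put $D_{2K}(X)=W_2(X)-W_{2K}(X)$. This quantity is affine invariant. For standardized $X$, it is the infimum of $D(f\|\phi)$ over the densities with the given moments.

Since entropy is concave under mixing, $W_{2K}$ is a concave function of the moment vector. If $e^{-V}$ is a density and $V$ is a polynomial of degree at most $2K$, then $D(f\|e^{-V})\ge0$ yields

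$$W_{2K}(X)\le EV(X),\tag{3}$$

with equality when $e^{-V}$ has the moments of $X$ up to order $2K$. Thus $W_{2K}(X_n)=W(f^*_{n,2K})$ whenever the maxent density exists. Whether or not it exists, if $W(X_n)$ is finite then

$$W_{2K}(X_n)-W(X_n)=\min_V D(f_n\|e^{-V}),\tag{4}$$

the minimum being over the densities in (3). This standard duality is recalled in Appendix B. We use it only to interpret the results.

For $d=1$, let $w(s,k)$ denote $W_4$ at mean zero, unit variance, skewness $s$ and excess kurtosis $k$. A standardized variable satisfies $E(X^2-sX-1)^2=k+2-s^2$. Hence $k\ge s^2-2$, with equality exactly for two-point distributions. Put

$$\Omega=\{(s,k):k>s^2-2\}.$$

We use the following existence theorem of Junk (1998); see also Section 2 of Wu and Wang (2006).

> If $(s,k)\in\Omega$ and either $s\neq0$ or $k<0$, then some density $e^{-V}$, with $V$ a quartic polynomial with positive leading coefficient, has mean zero, unit variance, skewness $s$ and excess kurtosis $k$.

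On the remaining half line, $w(0,k)=W(\phi)$ for all $k\ge0$ (Appendix B). Therefore $w$ is finite and concave on the open convex set $\Omega$.

Finally, the entropy power inequality of Shannon (1948) and Stam (1959) states that $N(X+X')\ge N(X)+N(X')$ for independent vectors with densities and finite second moments. It makes $N(S_n)$ superadditive in $n$. The theorem of Artstein et al. is the stronger statement that $N(S_n)/n$ is nondecreasing. It holds in every dimension; see Madiman and Ghassemi (2019), who also study which arrays of entropy powers can occur.

## 3 Monotonicity properties

We begin with the four-moment approximation on the real line. Its dependence on the sample size is governed by the following inequality. The proofs of all lemmas and theorems are collected in Appendix A.

**Lemma 1.** *Let $\kappa_j$ be the cumulants of the density proportional to $\exp(-ax^4-bx^2+hx)$, where $a>0$ and $b,h\in\mathbb R$. Then*

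$$\kappa_4+2\kappa_1\kappa_3<0.$$

*The constant $2$ cannot be replaced by a smaller one.*

At $h=0$ this is the one-variable form of the Lebowitz inequality $\kappa_4\le 0$ of statistical mechanics. Our proof passes to the sum and difference of two independent copies, a device due to Percus and used in Lebowitz (1974).

If the population has skewness $s$ and excess kurtosis $k$, then $X_n$ has skewness $s/\sqrt n$ and excess kurtosis $k/n$. The approximation therefore makes sense for any real sample size $t\ge1$, with entropy

$$\omega(t)=w(s/\sqrt t,\;k/t),\qquad\text{so that}\qquad \omega(n)=W_4(X_n).$$

**Theorem 1.** *Let $d=1$ and $EY_1^4<\infty$. If $s=0$ and $k\ge0$, then $\omega(t)=W(\phi)$ for all $t\ge1$. In every other case, $\omega$ is strictly increasing on $[1,\infty)$. In particular,*

$$W_4(X_{n+1})\ge W_4(X_n)\qquad\text{for all }n\ge1.$$

The population need not have a density. For two-point populations, $\omega(1)=-\infty$.

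The fractional sample sizes in Theorem 1 allow us to treat unequal summands.

**Theorem 2.** *Let $Y_1,\dots,Y_n$ be independent real variables with positive variances and finite fourth moments. Let $\mathcal C$ be a collection of nonempty subsets of $\{1,\dots,n\}$, with weights $\beta_A>0$ such that $\sum_{A\ni i}\beta_A=1$ for every $i$. Put $T_A=\sum_{i\in A}Y_i$ and $T=\sum_{i=1}^nY_i$. Then*

$$D_4(T)\le\sum_{A\in\mathcal C}\beta_A\,\frac{\operatorname{Var}T_A}{\operatorname{Var}T}\,D_4(T_A).$$

This is the maxent counterpart of the variance-weighted inequality of Madiman and Barron (2007) for exact densities.

Next we allow any order and any dimension.

**Theorem 3.** *Let $d\ge1$, $K\ge2$ and $E|Y_1|^{2K}<\infty$. If all cumulants of orders $3,\dots,2K-1$ vanish, then $W_{2K}(X_n)$ is nondecreasing for $n\ge1$. Otherwise it is strictly increasing for all $n\ge n_0$, where $n_0$ depends on $K$ and the population.*

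For a fixed population and order, any failure of monotonicity is thus confined to finitely many sample sizes.

## 4 Multivariate populations

Call a sequence $a_1,\dots,a_M$ *superadditive* if $a_{i+j}\ge a_i+a_j$ whenever $i+j\le M$. The entropy power inequality readily gives this property for $N_{2K}(S_n)$. In this section we construct populations showing that nothing more holds in general.

Fix a positive superadditive sequence $a_1,\dots,a_M$ and an integer $q\ge M$. Let $\mathbb Z_+=\{0,1,2,\dots\}$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. For $c=(c_0,c_1,\dots,c_M)$, define

$$u(c)=\sum_{j=1}^Ma_jc_j,\qquad \mathcal A_n=\Big\{c\in\mathbb Z_+^{M+1}:\sum_{j=1}^Mjc_j=n+qc_0\Big\}.$$

A point of $\mathcal A_n$ with $c_0=0$ is a partition of $n$ having $c_j$ parts of size $j$. By superadditivity, for $1\le n\le M$,

$$u\ge a_1\ \text{ on }\mathcal A_n,\qquad u\le a_n\ \text{ on }\mathcal A_n\cap\{c_0=0\}.\tag{5}$$

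The first lemma arranges that moments cannot distinguish the partition $1+\dots+1$ from the partition with a single part.

**Lemma 2.** *There is a constant $\Gamma$, depending only on $M$, with the following property. For each $q\ge M$ there is a random vector $C\in\mathcal A_1$, with finite moments of all orders, such that for $1\le n\le M$ the sum $C^{(n)}$ of $n$ independent copies satisfies:*

*(i) $EC^{(n)}_0\le\Gamma/q$, and $C^{(n)}=(0,ne_1)$ whenever $C_0^{(n)}=0$;*

*(ii) some random vector $\tilde C^{(n)}\in\mathcal A_n$ has the same moments of all orders as $C^{(n)}$, and $P\{\tilde C^{(n)}=(0,e_n)\}\ge1-\Gamma/q$.*

*If moments are to be matched only up to a given finite order, $C$ can be taken bounded.*

We now add coordinates from which four moments can detect that $c$ has nonnegative integer entries. For each $j=0,\dots,M$, throw $c_j$ balls independently and uniformly into a separate row of $L$ urns. Let $B(c)\in\mathbb Z_+^{(M+1)L}$ list the counts. With independent standard normal vectors $Z,Z',Z''$ of dimensions $M+1$, $(M+1)L$ and $L^2$, put

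$$R_{n,L}(c)=\Big(c+\frac{\sqrt n}{L}Z,\ \ B(c)+\frac{\sqrt n}{L}Z',\ \ \sqrt{u(c)}\,Z''\Big).\tag{6}$$

When $c$ is random, it is independent of the throws and of the normal vectors. Our population is $Y_1=R_{1,L}(C)$, in dimension $d=L^2+(M+1)(L+1)$. Since counts and normal variances add, $S_n$ is distributed as $R_{n,L}(C^{(n)})$.

**Lemma 3.** *Fix $q$ and $n\le M$. For each $L$, let $(\xi_L,y_L,g_L)$, partitioned as in (6), be any random vector with the same moments as $S_n$ up to order four. As $L\to\infty$:*

*(i) $E(|\xi_L|^2+|y_L|^2)$ stays bounded;*

*(ii) $|g_L|^2/L^2-u(\xi_L)\to0$ in mean square;*

*(iii) every subsequential limit in distribution of $\xi_L$ is supported on $\mathcal A_n$ and has mean $EC^{(n)}$.*

The use of a long sum of nearly binary variables was suggested by Grigoriev (2001), who shows that sums of squares of low degree cannot certify the integrality of such a sum.

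For large $L$, the last block of (6) dominates the entropy. Maximizing entropy then amounts to choosing the partition of $n$ with the largest value of $u$, and that value is $a_n$. This leads to the following characterization.

**Theorem 4.** *(a) For every population with $E|Y_1|^{2K}<\infty$, the sequence $N_{2K}(S_n)$ is superadditive.*

*(b) Let $a_1,\dots,a_M$ be positive and superadditive, and let $\varepsilon>0$. There are a dimension $d$ and a population in $\mathbb R^d$, with a smooth, positive, bounded density and finite moments of all orders, such that*

$$\Big|\log\frac{N_{2K}(S_n)}{a_n}\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\log\frac{N(S_n)}{na_1}\Big|\le\varepsilon$$

*for all $1\le n\le M$ and all $K\ge2$. If this is required only for $2\le K\le K_0$, the population can be a finite mixture of normal distributions.*

By (4), the Kullback-Leibler error of the best approximation, divided by $d$, is then within $\varepsilon$ of $\frac12\log\{a_n/(na_1)\}$. We also obtain the best dimension-free comparison between two sample sizes.

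**Theorem 5.** *Let $K\ge2$ and $1\le n<m$. Every population in $\mathbb R^d$ with $E|Y_1|^{2K}<\infty$ satisfies*

$$W_{2K}(X_m)\ge W_{2K}(X_n)+\frac d2\log\Big(\frac nm\Big\lfloor\frac mn\Big\rfloor\Big),$$

*and no larger coefficient of $d$ is valid in all dimensions. In particular, $W_{2K}(X_m)\ge W_{2K}(X_n)$ holds for all such populations in all dimensions if and only if $n$ divides $m$.*

## 5 Examples

We first return to the three populations of Wu and Wang (2006). The exponential population has $(s,k)=(2,6)$, and the squared normal population has $(s,k)=(2\sqrt2,12)$. In both cases Theorem 1 shows that $D(f^*_{n,4}\|\phi)$ decreases strictly with every observation. For Student's $t$ with more than four degrees of freedom, $s=0$ and $k>0$, so $W_4(X_n)=W(\phi)$ for all $n$.

Our second example shows that monotonicity in real $t$ is special to four moments. A symmetric $\pm1$ variable has cumulants $\kappa_2=1$, $\kappa_4=-2$ and $\kappa_6=16$. Multiplying them by $t$ gives the formal moments

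$$\mu_2=t,\qquad\mu_4=3t^2-2t,\qquad\mu_6=15t^3-30t^2+16t,$$

so that $\mu_2\mu_6-\mu_4^2=6t^2(t-1)(t-2)$. At $t=3/2$ this violates the Cauchy-Schwarz inequality, and the violation persists when a small normal variable is added to the population. For the smoothed population and every $K\ge3$, the maximal entropy is finite at $t=1$, while no distribution has the required moments at $t=3/2$.

Finally, we apply Theorem 4 with $a_j=\lfloor j/n\rfloor+\delta j$ and small $\delta,\varepsilon>0$. For $n=2$, the maxent entropy per coordinate falls by nearly $\frac12\log\frac32\approx0.20$ when a third observation is added. It falls again at each later step from an even to an odd sample size, up to $M$. For general $n\ge2$ and $M=2n-1$, it falls at every step from $n$ to $2n-1$. Meanwhile the exact entropy per coordinate of the standardized mean stays nearly constant.

## 6 Conclusion

We have asked whether the maxent approximation of a sample mean inherits the monotonicity of entropy in the central limit theorem. The univariate four-moment approximation does so at every sample size, and approximations of any order and dimension do so eventually. When the dimension is unrestricted and at least four moments are matched, superadditivity is the only constraint on finitely many entropy powers, up to arbitrarily small errors.

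Two questions are not settled here. We do not know whether $W_{2K}(X_n)$ is nondecreasing over all integer $n$ when $d=1$ and $K\ge3$. We also do not know the smallest dimension in which monotonicity fails.

## Appendix A

**Proof of Lemma 1.** Reflection leaves $\kappa_4+2\kappa_1\kappa_3$ unchanged, so assume $h\ge0$. Let $U,U'$ be independent with the given density, and put

$$m=\kappa_1,\qquad A=U+U',\qquad B=U-U',\qquad R=|A|.$$

Expanding in the centered variables $U-m$ and $U'-m$ gives

$$\operatorname{Cov}\{(A-2m)^2,B^2\}=2\kappa_4,\qquad\operatorname{Cov}(A,B^2)=2\kappa_3.$$

Since $A(A-2m)=(A-2m)^2+2m(A-2m)$, it follows that

$$\operatorname{Cov}\{A(A-2m),B^2\}=2(\kappa_4+2\kappa_1\kappa_3).\tag{7}$$

The joint density of $(A,B)$ is proportional to

$$\exp\Big\{-\frac a8(A^4+6A^2B^2+B^4)-\frac b2(A^2+B^2)+hA\Big\}.$$

Given $R$, the variables $A$ and $B$ are therefore independent, and $E(A\mid R=r)=r\tanh(hr)$. In particular, $m\ge0$. The covariance in (7) equals $\operatorname{Cov}\{\chi(R),\psi(R)\}$, where

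$$\chi(r)=r^2\Big\{1-2m\frac{\tanh(hr)}r\Big\},\qquad\psi(r)=E(B^2\mid R=r).$$

The function $\psi$ is strictly decreasing on $(0,\infty)$, because

$$\psi'(r)=-\tfrac32ar\operatorname{Var}(B^2\mid R=r)<0.$$

The factor in braces in $\chi$ is nondecreasing and tends to one. Hence, once $\chi$ is positive, it increases strictly to infinity. Also $\chi(0+)=0$ and $\bar\chi=E\chi(R)=\operatorname{Var}A>0$. It follows that $\chi-\bar\chi$ changes sign exactly once, from negative to positive, at some $r_0>0$. Thus

$$\operatorname{Cov}\{\chi(R),\psi(R)\}=E\big[\{\chi(R)-\bar\chi\}\{\psi(R)-\psi(r_0)\}\big]<0.$$

For sharpness, take $b=-2a$ and let $a\to\infty$. The moments converge to those of the distribution on $\{-1,1\}$ with mean $m=\tanh h$. For that distribution,

$$\kappa_4+\theta\kappa_1\kappa_3=2(1-m^2)\{(3-\theta)m^2-1\}.$$

If $\theta<2$, this is positive for $m$ close to one. ∎

**Proof of Theorem 1.** The case $s=0$, $k\ge0$ follows from $w(0,k)=W(\phi)$.

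Otherwise, put $t_0=\max\{0,(s^2-k)/2\}\le1$. For $t>t_0$, the point $(s_t,k_t)=(s/\sqrt t,k/t)$ lies in $\Omega$ and satisfies the condition of Junk's theorem. A finite concave function on an open convex set is locally Lipschitz, so $\omega$ is locally Lipschitz on $(t_0,\infty)$.

Fix $t>t_0$ at which $\omega$ is differentiable. Let $e^{-V}$, with $V(x)=\sum_{j=0}^4\lambda_jx^j$ and $\lambda_4>0$, be the maxent density at $(s_t,k_t)$. By (3),

$$\omega(\tau)\le\omega(t)+\lambda_3(s_\tau-s_t)+\lambda_4(k_\tau-k_t)\qquad(\tau>t_0).$$

Equality holds at $\tau=t$, so the two sides have the same derivative there. With $m=\lambda_3/(4\lambda_4)$, this gives

$$t\,\omega'(t)=-\tfrac12\lambda_3s_t-\lambda_4k_t=-\lambda_4(k_t+2ms_t).$$

If $X$ has density $e^{-V}$, then $X+m$ has density $e^{-V(x-m)}$, whose exponent has no cubic term. Its first, third and fourth cumulants are $m$, $s_t$ and $k_t$. Lemma 1 now gives $\omega'(t)>0$.

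This holds for almost every $t>t_0$, so $\omega$ is strictly increasing on $(t_0,\infty)$. If $t_0=1$, the moments at $t=1$ force a two-point distribution, and $\omega(1)=-\infty$. ∎

**Proof of Theorem 2.** Let $(s,k)$ and $(s_A,k_A)$ be the skewness and excess kurtosis of $T$ and $T_A$. Put

$$t_A=\frac{\operatorname{Var}T}{\operatorname{Var}T_A}\ge1,\qquad\eta_A=\frac{\beta_A}{t_A}.$$

Cumulants are additive, so $\kappa_j(T)=\sum_A\beta_A\kappa_j(T_A)$. For $j=2,3,4$ this reads

$$\sum_A\eta_A=1,\qquad s=\sum_A\eta_A\frac{s_A}{\sqrt{t_A}},\qquad k=\sum_A\eta_A\frac{k_A}{t_A}.$$

Concavity and Theorem 1 yield

$$w(s,k)\ge\sum_A\eta_A\,w\big(s_A/\sqrt{t_A},\,k_A/t_A\big)\ge\sum_A\eta_A\,w(s_A,k_A).$$

Subtracting both sides from $W(\phi)$ completes the proof. ∎

**Proof of Theorem 3.** Let $H_\alpha$ be the Hermite polynomials on $\mathbb R^d$, orthonormal under $\phi$. For $b=(b_\alpha)_{3\le|\alpha|\le2K}$, let $\mathcal D(b)$ be the infimum of $D(f\|\phi)$ over standardized densities with $\int H_\alpha f=b_\alpha$. The function $\mathcal D$ is convex and nonnegative, with $\mathcal D(0)=0$. If $b_\alpha(n)=EH_\alpha(X_n)$, then

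$$W_{2K}(X_n)=W(\phi)-\mathcal D(b(n)).$$

Let $\kappa_\alpha$ be the cumulants of $X_1$. As formal series up to degree $2K$,

$$1+\sum_{|\alpha|\ge3} b_\alpha(n)\frac{z^\alpha}{\sqrt{\alpha!}}=\exp\Big(\sum_{|\alpha|\ge3}\kappa_\alpha n^{1-|\alpha|/2}\frac{z^\alpha}{\alpha!}\Big).$$

If the cumulants of orders $3,\dots,2K-1$ vanish, then $b(n)=n^{1-K}b(1)$, and convexity proves the first assertion.

Otherwise, let $r<2K$ be the lowest order, at least three, of a nonzero cumulant. Then

$$b(n)=\epsilon_n\{v+P(n^{-1/2})\},\qquad\epsilon_n=n^{1-r/2},$$

where $v\ne0$ is supported on $|\alpha|=r$ and $P$ is a vector of polynomials with $P(0)=0$. We need two bounds on $\mathcal D$.

For the upper bound, choose bounded functions $\psi_\alpha$ with $\int\psi_\alpha H_\gamma\phi=\delta_{\alpha\gamma}$ for all $|\gamma|\le2K$. Suitable polynomials multiplied by the indicator of the unit ball will do, since the Gram matrix of the $H_\gamma$ on that ball is nonsingular. For small $b$, the function $f=\phi(1+\sum b_\alpha\psi_\alpha)$ is a density with the required moments. Hence

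$$\mathcal D(b)\le\int(f-\phi)^2/\phi=O(|b|^2).\tag{8}$$

For the lower bound, let $Q$ be $\sum v_\alpha H_\alpha$ minus the sum of the $d$ one-coordinate Hermite polynomials of degree $2K$. Its leading form is a negative multiple of $\sum x_i^{2K}$, so $Q$ is bounded above. Since $\int Q\phi=0$, Taylor's formula gives a constant $G>0$ with $\log\int e^{\tau Q}\phi\le G\tau^2$ for $0\le\tau\le1$. Moreover,

$$EQ(X_n)=\epsilon_n\{|v|^2+O(n^{-1/2})\}.$$

Jensen's inequality gives $D(f\|\phi)\ge\tau\int Qf-\log\int e^{\tau Q}\phi$. Taking $\tau=\epsilon_n|v|^2/(4G)$, we obtain, for large $n$,

$$\mathcal D(b(n))\ge\epsilon_n^2|v|^4/(16G).\tag{9}$$

Now put $\theta_n=\epsilon_{n+1}/\epsilon_n$, so that $1-\theta_n\sim(r-2)/(2n)$. Then $b(n+1)=\theta_nb(n)+(1-\theta_n)b'$, where

$$b'=\epsilon_{n+1}\frac{P((n+1)^{-1/2})-P(n^{-1/2})}{1-\theta_n}=O(\epsilon_nn^{-1/2}).$$

By (8) and (9), $\mathcal D(b')<\mathcal D(b(n))<\infty$ for large $n$. Convexity gives $\mathcal D(b(n+1))<\mathcal D(b(n))$. ∎

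**Proof of Lemma 2.** We use interpolation at geometrically spaced nodes, as in Seeley (1964). Put $x_0=0$, $x_j=2^j$ for $j\ge1$, and $\eta=M/q\le1$. The Lagrange basis polynomials for $x_0,\dots,x_J$ are

$$\ell_0^J(z)=\prod_{i=1}^J(1-z2^{-i}),\qquad\ell_j^J(z)=\frac z{2^j}\prod_{1\le i\le J,\ i\ne j}\frac{1-z2^{-i}}{1-2^{j-i}}.$$

Since $\prod_{i\ge1}(1-2^{-i})>1/4$, the product of the denominators $1-2^{j-i}$ has absolute value at least $2^{j(j-1)/2}/16$. For $|z|\le\eta$ we therefore have $|\ell_j^J(z)|\le\bar\ell_j$, where

$$\bar\ell_0=e^\eta,\qquad\bar\ell_j=16e\,\eta\,2^{-j(j+1)/2}\quad(j\ge1).$$

The limits $\ell_j(z)=\lim_J\ell_j^J(z)$ exist. By dominated convergence, every polynomial $p$ satisfies

$$p(z)=\sum_{j\ge0}\ell_j(z)\,p(x_j),\qquad|z|\le\eta,\tag{10}$$

and the series converges absolutely.

Let $\Lambda=\sum_j\bar\ell_j$, so that $1\le\Lambda\le1+O(\eta)$. Let $\zeta\in\mathbb Z_+^M$ have independent coordinates, each equal to $x_j$ with probability $\bar\ell_j/\Lambda$. All its moments are finite, and $E\zeta_i=O(\eta)$. Define the affine maps

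$$F_n(y)=\Big(\sum_{j=1}^Mjy_j,\ \ ne_1+qy\Big),\qquad y\in\mathbb R^M.$$

The map $F_n$ sends $\mathbb Z_+^M$ into $\mathcal A_n$. Take $C=F_1(\zeta)$. Then $C^{(n)}=F_n(\zeta^{(n)})$, where $\zeta^{(n)}$ is a sum of $n$ independent copies of $\zeta$. This gives (i).

For (ii), put $z=(e_n-ne_1)/q$. Its coordinates satisfy $|z_i|\le\eta$, and $F_n(z)=(0,e_n)\in\mathcal A_n$. Let $\sigma$ be the signed measure with mass $\prod_i\ell_{j_i}(z_i)$ at each point $(x_{j_1},\dots,x_{j_M})$. By (10), $\sigma$ has the same moments as the unit mass $\delta_z$.

Let $\pi$ be the distribution of $\zeta^{(n)}$. Considering only the event that the last $n-1$ copies vanish, we get

$$\pi\{(x_{j_1},\dots,x_{j_M})\}\ge\Lambda^{-Mn}\prod_i\bar\ell_{j_i}.$$

Hence $\pi\ge\theta|\sigma|$ with $\theta=\Lambda^{-M^2}\ge1-M^2(\Lambda-1)$. It follows that

$$\tilde\pi=(\pi-\theta\sigma)+\theta\delta_z$$

is a probability measure with all the moments of $\pi$ and with mass at least $\theta$ at $z$. Its image under $F_n$ is the required distribution of $\tilde C^{(n)}$.

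To match moments only up to order $J$, use $\ell_j^J$ in place of $\ell_j$ and set $\bar\ell_j=0$ for $j>J$. The same proof applies, and $C$ is bounded. ∎

**Proof of Lemma 3.** The expectation of a polynomial of degree at most four is the same under $(\xi_L,y_L,g_L)$ as under $R_{n,L}(C^{(n)})$, so we may compute it under the latter. There, the Euclidean norm of the noise in the first two blocks has $p$th moment $O(L^{-p/2})$ for each $p\ge1$. The $j$th row of counts has norm at most $C_j^{(n)}$, whose moments are finite and do not depend on $L$. This proves (i).

Since $E(|Z''|^2/L^2-1)^2=2/L^2$, we also obtain (ii). In the same way, omitting the subscript $L$,

$$E\Big(\sum_{j=1}^Mj\xi_j-n-q\xi_0\Big)^2\to0.\tag{11}$$

Fix $j\in\{0,\dots,M\}$. Write $x=\xi_j$, and let $y\in\mathbb R^L$ be the $j$th row of the second block. Consider the quartic polynomials

$$P_1=\sum_{l=1}^Ly_l^2(1-y_l)^2,\qquad P_2=(x-|y|^2)^2.$$

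Under $R_{n,L}(C^{(n)})$, the probability that two balls in this row share an urn is at most $E(C_j^{(n)})^2/L$. Outside that event, the counts are zero or one and their squares sum to $C_j^{(n)}$. If $\nu_0$ and $\nu$ denote the noise in $x$ and $y$, then outside that event

$$\sqrt{P_1}\le|\nu|+|\nu|^2,\qquad\sqrt{P_2}\le|\nu_0|+2C_j^{(n)}|\nu|+|\nu|^2.$$

Thus $P_1$ and $P_2$ tend to zero in probability. Both are at most an absolute constant times $(1+|x|+|y|)^4$, whose second moment is bounded in $L$. Hence $EP_1\to0$ and $EP_2\to0$. These two limits carry over to $(\xi_L,y_L,g_L)$.

For any $y\in\mathbb R^L$, let $b\in\{0,1\}^L$ be a nearest binary vector. Each $y_l$ is at distance at least $1/2$ from the farther of $0$ and $1$, so $|y-b|\le2\sqrt{P_1}$. Since $|b|^2\in\mathbb Z_+$,

$$\operatorname{dist}(x,\mathbb Z_+)\le\sqrt{P_2}+\big||y|^2-|b|^2\big|\le\sqrt{P_2}+4\sqrt{P_1}\,\big(|y|+\sqrt{P_1}\big).$$

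Under $(\xi_L,y_L,g_L)$, the right side tends to zero in probability, by (i) and the two limits just proved. Together with (11), this shows that every limit of $\xi_L$ is supported on $\mathcal A_n$. Finally, $E\xi_L=EC^{(n)}$, and the mean passes to the limit by (i). ∎

**Proof of Theorem 4.** (a) Let $X$ and $X'$ be independent, with the moments of $S_i$ and $S_j$ up to order $2K$. Then $X+X'$ has the moments of $S_{i+j}$ up to that order. Apply the entropy power inequality and take suprema over $X$ and $X'$ with densities. If one of the two terms is zero, say $N_{2K}(S_j)=0$, take $X'$ distributed as $S_j$ and use $W(X+X')\ge W(X)$ instead.

(b) We use the population $R_{1,L}(C)$, first fixing $q$ and letting $L\to\infty$. It is a mixture of normal distributions whose covariance matrices are at least $\min(L^{-2},a_1)$ times the identity. Its density is therefore smooth, positive and bounded. All its moments are finite, and $d=L^2+O(L)$.

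*Lower bound.* A mixed moment of order $r$ of $R_{n,L}(c)$ is a polynomial in $c$ of degree at most $r$. Indeed, multinomial moments are polynomials in the number of balls, of degree at most their order, and terms with an odd power of $\sqrt{u(c)}$ have expectation zero. By Lemma 2, the vector $\tilde S=R_{n,L}(\tilde C^{(n)})$ thus has all the moments of $S_n$.

Given $\tilde C^{(n)}$ and the counts, $\tilde S$ is normal. Conditioning does not increase entropy, so for every $K$,

$$W_{2K}(S_n)\ge W(\tilde S)\ge\frac{L^2}2E\log\{2\pi e\,u(\tilde C^{(n)})\}-O(L\log L).$$

By (5), Lemma 2(ii) and $u(0,e_n)=a_n$,

$$\liminf_{L\to\infty}\ \inf_{K\ge2}\ \log N_{2K}(S_n)\ge\log a_n-\frac\Gamma q\log\frac{a_M}{a_1}.\tag{12}$$

*Upper bound.* Since $W_{2K}\le W_4$ for $K\ge2$, it suffices to bound $W_4(S_n)$. For each $L$, choose $(\xi_L,y_L,g_L)$ as in Lemma 3, with a density whose entropy is at least $W_4(S_n)-1$. Comparison with the standard normal density and Lemma 3(i) give $W(\xi_L,y_L)\le O(L)$. By subadditivity of entropy,

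$$W_4(S_n)\le W(g_L)+O(L).$$

Put $U_L=|g_L|^2/L^2$. Then

$$EU_L=Eu(C^{(n)})\le a_M\big(n+qEC_0^{(n)}\big)\le a_M(M+\Gamma)=:\bar a,$$

and $\bar a$ does not depend on $q$.

Fix $a>a_n$, and let $p_L=P(U_L>a)$. By Lemma 3, every subsequence has a further subsequence along which $U_L$ converges in distribution to $u(\xi)$, where $\xi\in\mathcal A_n$ and $E\xi_0\le\Gamma/q$. By (5), $u(\xi)\ge a$ forces $\xi_0\ge1$. Markov's inequality therefore gives

$$\limsup_{L\to\infty}p_L\le\Gamma/q.$$

We now condition on whether $U_L>a$, which lowers the entropy by at most $\log2$. The conditional means of $U_L$ are at most $a$ and $\bar a/p_L$. The normal distribution maximizes entropy for a given mean square, so

$$W(g_L)\le\log2+\frac{L^2}2\Big\{(1-p_L)\log(2\pi e\,a)+p_L\log\frac{2\pi e\,\bar a}{p_L}\Big\},$$

where the last term is zero if $p_L=0$. Using $\log x\le2\sqrt x$ and $a\ge a_1$, we have

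$$p_L\log\frac{\bar a}{ap_L}\le2\sqrt{\frac{p_L\bar a}{a_1}}.$$

Letting $L\to\infty$ and then $a\downarrow a_n$ yields

$$\limsup_{L\to\infty}\ \log N_4(S_n)\le\log a_n+2\sqrt{\frac{\Gamma\bar a}{a_1q}}.\tag{13}$$

*The exact entropy.* By Lemma 2(i), $u(C^{(n)})=na_1$ with probability at least $1-\Gamma/q$. Apply both arguments above to $S_n$ itself, for which the limit $\xi$ is $C^{(n)}$. They give (12) and (13) for $N(S_n)$, with $na_1$ in place of $a_n$.

To finish, choose $q$ so that the error terms in (12) and (13) are below $\varepsilon/2$. Then choose $L$ large enough for all $n\le M$. If only $K\le K_0$ is required, use the bounded version of $C$ matching moments up to order $2K_0$. The mixture is then finite. ∎

**Proof of Theorem 5.** Theorem 4(a) gives $N_{2K}(S_m)\ge\lfloor m/n\rfloor N_{2K}(S_n)$, and (2) turns this into the stated inequality.

For sharpness, the sequence $a_j=\lfloor j/n\rfloor+\delta j$, $1\le j\le m$, is positive and superadditive for $\delta>0$. By Theorem 4(b) with small $\delta$ and $\varepsilon$, the ratio $N_{2K}(S_m)/N_{2K}(S_n)$ comes arbitrarily close to $\lfloor m/n\rfloor$. Finally, $(n/m)\lfloor m/n\rfloor$ equals one if $n$ divides $m$ and is smaller than one otherwise. ∎

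## Appendix B

We verify here two standard facts quoted in Section 2.

- **The value $w(0,k)$ for $k\ge0$.** For small $p>0$, let $T$ equal $1+\sqrt{k(1-p)/(3p)}$ with probability $p$, and $1-\sqrt{kp/\{3(1-p)\}}$ otherwise. Then $T>0$, $ET=1$ and $\operatorname{Var}T=k/3$. If $Z$ is an independent standard normal variable, $\sqrt T Z$ is standardized and symmetric, with excess kurtosis $k$. Its entropy is at least $W(\phi)+\frac12E\log T$, which tends to $W(\phi)$ as $p\to0$. Since $w\le W(\phi)$ everywhere, $w(0,k)=W(\phi)$.

- **Identity (4).** Let $X$ have a density with finite entropy and finite moments of order $2K$. Bounded multiplicative perturbations of this density, as in the proof of (8), show that $W_{2K}$ is finite near the moment vector of $X$. A supporting hyperplane there gives a polynomial $V_0$ of degree at most $2K$ such that
$$W(f)-\int V_0f\le W_{2K}(X)-EV_0(X)$$
for every density $f$ with finite moments of order $2K$. Take $f$ proportional to $e^{-V_0}$ on a ball and let the radius grow. This gives $\log\int e^{-V_0}\le W_{2K}(X)-EV_0(X)$. Hence $V=V_0+\log\int e^{-V_0}$ attains equality in (3), and subtracting $W(X)$ gives (4).
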